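\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short proof of the spectral criterion for the\\ spherical quasi-convexity of quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Ferreira, N\'emeth and Xiao on spherically quasi-convex quadratic functions over subdual cones. The proof applies to every proper cone and turns their partial characterization into a complete one. Explicit criteria for finitely generated cones and for the Lorentz cone are deduced.
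\end{abstract}

\section{Introduction}

This paper is concerned with deciding when the function $q_A(x)=\lng Ax,x\rng$, with $A$ symmetric, is quasi-convex along the geodesics of the part of the unit sphere that lies inside a cone $\cK$. The question comes from the minimization of $q_A$ over that set, a problem that decides the $\cK$-copositivity of $A$. Under quasi-convexity, a strict local solution of this problem is global.

Ferreira, N\'emeth and Xiao treated the nonnegative orthant in \cite{FNX1} and proper subdual cones in \cite{FNX2}. The main result of the latter paper, \cite[Theorem~2]{FNX2}, relates spherical quasi-convexity to the two smallest eigenvalues $\lambda_1\le\lambda_2$ of $A$ and to an eigenvector $v^1$ for $\lambda_1$. Its original proof is the only one known to us. Most of that proof is spent on the necessary conditions, which come from two separate constructions of nonconvex sublevel sets.

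We replace both constructions by one inequality, Lemma~\ref{lem:test}, which is proved by expanding a square. Applying it twice shows that, if $A$ is not a multiple of the identity and $q_A$ is spherically quasi-convex, then
\[
\lambda_2I_n-A \text{ is $\cK$-copositive}\qquad\text{and}\qquad v^1\in\cK^*\cup-\cK^*.
\]
These conditions are also sufficient, and all four items of \cite[Theorem~2]{FNX2} follow from the equivalence.

The ingredients are classical. Lemma~\ref{lem:test} is the second-order necessary condition for quasi-convexity \cite{ArrowEnthoven,Avriel,Crouzeix}, written for the Rayleigh quotient, where it needs no calculus. A related test for spherical convexity appears in \cite{FN} and \cite[Proposition~2]{BN}. We combine the lemma with the dimension count of the Courant--Fischer theorem. This parallels the Euclidean theory, in which a quasi-convex quadratic function has at most one negative eigenvalue; see \cite{Martos,Ferland} for that theory. The sufficiency argument is that of \cite[Lemma~1]{FNX1} and \cite[Lemma~4]{FNX2}, with the case distinctions removed. Our contribution is the short proof of necessity and its stronger conclusion.

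Section~\ref{sec:basic} fixes the notation and passes from the sphere to the cone. Section~\ref{sec:main} contains the proof, which uses none of the cited results. Section~\ref{sec:lorentz} deals with the Lorentz cone, Section~\ref{sec:open} with a conjecture from \cite{FNX2}, and Section~\ref{sec:end} gives a summary.

\section{Terminology and Basic Results}\label{sec:basic}

Throughout, $n\ge2$, $I_n$ is the identity matrix, and $\cK\subseteq\R^n$ is a \emph{proper cone}: a closed convex cone with nonempty interior and with $\cK\cap-\cK=\{0\}$. Thus $\inte(\cK)$ is convex, is dense in $\cK$, and does not contain $0$. The \emph{dual} of a cone $\mathcal D$ is $\mathcal D^*:=\{y\in\R^n:\lng y,x\rng\ge0\text{ for all }x\in\mathcal D\}$. We call $\cK$ \emph{subdual} if $\cK\subseteq\cK^*$. A matrix $M$ is \emph{$\cK$-copositive} if $\lng Mx,x\rng\ge0$ on $\cK$.

Let $A=A^\top\in\R^{n\times n}$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors $v^1,\dots,v^n$. Its \emph{Rayleigh quotient} is $\varphi_A(x):=\lng Ax,x\rng/\|x\|^2$, for $x\ne0$. For every $c\in\R$,
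\begin{equation}\label{eq:spec}
(\varphi_A(x)-c)\|x\|^2=\lng(A-cI_n)x,x\rng=\sum_{i=1}^n(\lambda_i-c)\lng v^i,x\rng^2 .
\end{equation}
In particular, $\varphi_A\ge\lambda_1$ everywhere, $\varphi_A\le\lambda_2$ on the plane spanned by $v^1$ and $v^2$, and $\varphi_A\ge\lambda_2$ on the hyperplane orthogonal to $v^1$.

\subsection{Spherically quasi-convex quadratic functions}

Let $\SP^{n-1}$ be the unit sphere, $\cC:=\SP^{n-1}\cap\inte(\cK)$, and $q_A:\cC\to\R$ the function $q_A(x):=\lng Ax,x\rng$. Two points of $\cC$ are never antipodal, so they are joined by a unique minimal geodesic segment, the shorter arc of a great circle.

\begin{definition}
The function $q_A$ is \emph{spherically quasi-convex} if $q_A(x)\le\max\{q_A(y),q_A(z)\}$ whenever $y,z\in\cC$ and $x$ lies on the minimal geodesic segment joining them. Ordinary \emph{quasi-convexity} on a convex set is defined in the same way with straight segments.
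\end{definition}

The following observation is \cite[Theorem~2]{FNX1}.

\begin{proposition}\label{pr:radial}
Spherical quasi-convexity of $q_A$ is equivalent to quasi-convexity of $\varphi_A$ on $\inte(\cK)$.
\end{proposition}
\begin{proof}
The map $x\mapsto x/\|x\|$ sends $\inte(\cK)$ onto $\cC$ and leaves $\varphi_A$ unchanged. It sends each segment $[y,z]\subset\inte(\cK)$ onto the minimal geodesic segment joining $y/\|y\|$ to $z/\|z\|$.
\end{proof}

\section{Spherically Quasi-Convex Quadratic Functions on Spherically Convex Sets}\label{sec:main}

If $A$ is a multiple of $I_n$, then $q_A$ is constant. As in \cite[Section~3]{FNX2}, we exclude this case: \emph{from now on $\lambda_1<\lambda_n$}.

\begin{lemma}\label{lem:test}
Let $\varphi_A$ be quasi-convex on $\inte(\cK)$ and let $x\in\inte(\cK)$. If $u\ne0$ is orthogonal to $Ax-\varphi_A(x)x$, then $\varphi_A(x)\le\varphi_A(u)$.
\end{lemma}
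\begin{proof}
Put $B:=A-\varphi_A(x)I_n$ and fix $t>0$ with $x\pm tu\in\inte(\cK)$. Since $\lng Bx,x\rng=\lng Bx,u\rng=0$,
\[
\lng B(x\pm tu),x\pm tu\rng=t^2\lng Bu,u\rng .
\]
By quasi-convexity, $\varphi_A(x\pm tu)\ge\varphi_A(x)$ for at least one sign, and for that sign the left-hand side is nonnegative. Hence $\lng Bu,u\rng\ge0$, which is the claim.
\end{proof}

\begin{theorem}\label{th:main}
Let $\cK$ be any proper cone. Then $q_A$ is spherically quasi-convex if and only if
\begin{equation}\label{eq:crit}
\lambda_2I_n-A \text{ is $\cK$-copositive}\qquad\text{and}\qquad v^1\in\cK^*\cup-\cK^*.
\end{equation}
In that case $\lambda_1<\lambda_2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:radial} we may work with $\varphi_A$ on $\inte(\cK)$. By density, the copositivity in \eqref{eq:crit} means that $\varphi_A\le\lambda_2$ on $\inte(\cK)$.

\smallskip\noindent\emph{Necessity:} Let $x\in\inte(\cK)$. The plane spanned by $v^1$ and $v^2$ contains some $u\ne0$ orthogonal to $Ax-\varphi_A(x)x$. Lemma~\ref{lem:test} gives
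\[
\varphi_A(x)\le\varphi_A(u)\le\lambda_2,
\]
which proves the copositivity. The open set $\inte(\cK)$ contains a point $x$ with $\lng v^n,x\rng\neq0$. At this point $\varphi_A(x)>\lambda_1$ by \eqref{eq:spec}, so $\lambda_1<\lambda_2$.

If some $x\in\inte(\cK)$ were orthogonal to $v^1$, then $Ax$ would be too. Lemma~\ref{lem:test} with $u=v^1$ would then give the contradiction
\[
\lambda_2\le\varphi_A(x)\le\varphi_A(v^1)=\lambda_1 .
\]
So $\lng v^1,\cdot\rng$ has constant sign on the convex set $\inte(\cK)$, and therefore $v^1\in\cK^*\cup-\cK^*$.

\smallskip\noindent\emph{Sufficiency:} Changing the sign of $v^1$ if needed, assume $v^1\in\cK^*$. Let $y,z\in\inte(\cK)$ and put $c:=\max\{\varphi_A(y),\varphi_A(z)\}$, so that $\lambda_1\le c\le\lambda_2$. By \eqref{eq:spec}, a nonzero $x\in\cK$ satisfies $\varphi_A(x)\le c$ exactly when
\begin{equation}\label{eq:soc}
\Big(\sum_{i=2}^n(\lambda_i-c)\lng v^i,x\rng^2\Big)^{1/2}\le(c-\lambda_1)^{1/2}\lng v^1,x\rng .
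\end{equation}
The left-hand side is a seminorm of $x$ and the right-hand side is linear. Since \eqref{eq:soc} holds at $y$ and $z$, it holds on $[y,z]$.
\end{proof}

We can now read off the theorem of \cite{FNX2}. Its statement uses the following cones, defined when $\lambda_1<\lambda_2$:
\[
\cL_{\lambda_2}:=\Big\{x\in\R^n:\lng v^1,x\rng\ge\Big(\sum_{i=2}^n\frac{\lambda_i-\lambda_2}{\lambda_2-\lambda_1}\lng v^i,x\rng^2\Big)^{1/2}\Big\},
\qquad
\cW:=(\cL_{\lambda_2}\cup-\cL_{\lambda_2})\cap\inte(\cK).
\]

\begin{theorem}[{\cite[Theorem~2]{FNX2}}]\label{th:FNX}
Let $k$ be the multiplicity of $\lambda_1$.
\begin{enumerate}
\item[(i)] If $q_A$ is spherically quasi-convex and nonconstant, then $k=1$.
\item[(ii)] Under the same hypothesis, $\lambda_2\le\min_{x\in\overline{\cC}}\lng Ax,x\rng$ or $\max_{x\in\overline{\cC}}\lng Ax,x\rng\le\lambda_2$.
\item[(iii)] Let $k=1$ and let $\lambda_2I_n-A$ be $\cK$-copositive. Then $q_A$ is spherically quasi-convex exactly when $v^1\in\cW^*\cup-\cW^*$. In particular, $v^1\in\cK^*$ is sufficient.
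\item[(iv)] Let $v^1\in\cK=\cK^*$. Then $q_A$ is spherically quasi-convex exactly when $k=1$ and $\lambda_2I_n-A$ is $\cK$-copositive.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:main} contains (i), the second alternative of (ii), and (iv). For (iii), identity \eqref{eq:spec} gives $\cW=\{x\in\inte(\cK):\varphi_A(x)\le\lambda_2\}$. By copositivity this is all of $\inte(\cK)$. Hence $\cW^*=\cK^*$, and Theorem~\ref{th:main} applies again.
\end{proof}

\begin{remark}
In \cite{FNX2} it is assumed that $n\ge3$ and that $\cK$ is subdual. Neither assumption was needed here. Moreover, the second alternative of (ii) always holds.
\end{remark}

\begin{remark}
The first use of Lemma~\ref{lem:test} replaces \cite[Lemma~5 and Proposition~4]{FNX2}. There one selects a level that is not an eigenvalue, finds a point at that level, and builds a sequence of chords that leave the sublevel set. The second use replaces the necessity part of \cite[Lemma~4]{FNX2}. There one perturbs the level $\lambda_2$, chooses points in general position on two opposite elliptic cones, and rules out equality in the Cauchy--Schwarz inequality.
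\end{remark}

For a finitely generated cone, the criterion reduces to finitely many inequalities.

\begin{corollary}\label{cor:poly}
Let the proper cone $\cK$ be generated by nonzero vectors $g^1,\dots,g^m$. Then $q_A$ is spherically quasi-convex if and only if, for a suitable choice of the sign of $v^1$,
\[
\lng v^1,g^j\rng\ge0\quad\text{and}\quad\varphi_A(g^j)\le\lambda_2,\qquad j=1,\dots,m.
\]
For $\cK=\R^n_+$ this says that $v^1\in\R^n_+\cup-\R^n_+$ and no diagonal entry of $A$ exceeds $\lambda_2$.
\end{corollary}
\begin{proof}
By \eqref{eq:spec}, a vector $x\neq0$ satisfies both $\lng v^1,x\rng\ge0$ and $\varphi_A(x)\le\lambda_2$ exactly when it satisfies \eqref{eq:soc} with $c=\lambda_2$. The solutions of that inequality form a convex cone, so it is enough to check \eqref{eq:crit} on the generators.
\end{proof}

\section{Spherically Quasi-Convex Quadratic Functions on the Spherical Lorentz Set}\label{sec:lorentz}

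In this section $\cK$ is the self-dual Lorentz cone $\cL:=\{x\in\R^n:x_1\ge(x_2^2+\dots+x_n^2)^{1/2}\}$, and $J:=\diag(1,-1,\dots,-1)$. The condition below was shown to be sufficient in \cite[Section~4]{FNX2}, and a full characterization was left open in \cite[Section~5]{FNX2}.

\begin{corollary}\label{cor:lorentz}
For $\cK=\cL$, the function $q_A$ is spherically quasi-convex if and only if $v^1\in\cL\cup-\cL$ and $\lambda_2I_n-A-\rho J$ is positive semidefinite for some $\rho\ge0$.
\end{corollary}
\begin{proof}
By \cite[Lemma~2.2]{LS}, a symmetric matrix $M$ is $\cL$-copositive exactly when $M-\rho J$ is positive semidefinite for some $\rho\ge0$. Apply this to $M=\lambda_2I_n-A$ in Theorem~\ref{th:main}.
\end{proof}

\begin{example}\label{ex:lor}
Let $n=3$ and $A=\diag(0,1,3)$. The smallest eigenvalue is simple and $v^1=(1,0,0)^\top\in\cL^*$. However, $(4,0,3)^\top\in\inte(\cL)$ and $\varphi_A(4,0,3)=27/25>\lambda_2$, so $q_A$ is not spherically quasi-convex. Indeed, $\varphi_A$ takes the smaller value $14/13$ at both points $(4,\pm1,3)^\top\in\inte(\cL)$.
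\end{example}

\section{Perspectives and Open Problems}\label{sec:open}

It is conjectured in \cite[Section~5]{FNX2} that $q_A$ is spherically quasi-convex exactly when $\lambda_1$ is simple and has an eigenvector in $\cK^*$. Theorem~\ref{th:main} proves that this condition is necessary. Example~\ref{ex:lor} shows that it is not sufficient, as can also be seen from item (iv) of the original theorem. The missing requirement is precisely the $\cK$-copositivity of $\lambda_2I_n-A$.

The proof relies on the sublevel sets of $q_A$ being cut out by quadratic forms. It therefore does not cover the functions $\lng Ax,x\rng+\lng b,x\rng$, whose spherical convexity is studied in \cite{BN}. We do not know a comparable criterion for their spherical quasi-convexity.

\section{Conclusions}\label{sec:end}

All the necessary conditions in \cite[Theorem~2]{FNX2} come from comparing the Rayleigh quotient at $x$ with its values at $x\pm tu$, for two choices of $u$ in the plane of the first two eigenvectors. Together with the convexity of a second-order cone, this proves the whole theorem and characterizes the spherically quasi-convex quadratic forms over every proper cone.

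\end{document}
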